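\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A short proof of the central limit theorem for estimates of individual admixture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent
  In the supervised admixture model, the ancestry proportions of an individual are estimated by maximum likelihood, with allele frequencies taken from a reference database of size $N$. Pfaffelhuber and Rohde showed that the error caused by the finite database is asymptotically normal. We give an elementary proof of their theorem. Subtracting one common term from the score equations for the true and the estimated frequencies gives an exact linear equation for the error, and Slutsky's lemma then gives the limit. No Taylor expansion, implicit function theorem or delta method is needed. As an application, we obtain the limit law when some ancestry proportions vanish.
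\end{abstract}

\section{Introduction}

The genome of an individual may descend from several populations, and the proportions in which they contribute are of interest in population history and in forensic genetics. The vector $q$ of these proportions is called the individual admixture. It is commonly estimated within the admixture model, which underlies the programs {\sc STRUCTURE} \citep{Pritchard} and {\sc ADMIXTURE} \citep{Alexander}. We consider the supervised setting, where the allele frequencies $p$ of $K$ populations at $M$ markers come from an external database of $N$ individuals. Both $M$ and $N$ are finite, and both affect the precision of the maximum likelihood (ML) estimator of $q$.

Most of the literature concerns the number of markers. \citet{Pfaff} study the resulting variance. \citet{Heinzel} proves limit theorems for large $M$, also on the boundary of the parameter space, and \citet{Dette} construct a bootstrap test in this regime. The size of the database is the subject of the main result of \citet[Theorem~1]{PR}: for fixed genotype and $N\to\infty$, the ML-estimator is asymptotically normal, with an explicit covariance matrix.

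Their proof expands the score twice, once in $p$ and once in $q$, as is usual for likelihoods with an estimated nuisance parameter (see e.g.\ \citealp{Gong}). It takes for granted that the estimator lies inside the simplex and that the remainder of the second expansion is $o_P(N^{-1/2})$. To complete it, one has to add consistency and a bound on that remainder. The shortest complete route we know of is the general one of \citet{BG}, in which the score equation is solved by the implicit function theorem and the delta method is applied to the solution.

Our contribution is the observation that, in this model, nothing has to be expanded. The error of the estimator satisfies the exact linear equation \eqref{eq:key}, which follows from the score equations by one subtraction. The two matrices in the limiting covariance can be read off from its two sides. Section~\ref{S2} contains the complete proof of the theorem of Pfaffelhuber and Rohde (Theorem~\ref{T1}). Section~\ref{S3}, which is not needed for that proof, uses the same computation on the boundary of the simplex.

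We have not seen \eqref{eq:key} elsewhere, but the other ingredients are classical. The optimality condition in Lemma~\ref{l:1} is the usual one for mixture weights \citep{Lindsay}, and its interior case appears in Lemma~2.5 of \citet{PR}. Consistency follows by the compactness argument familiar from \citet{Wald}. Writing an increment as a continuous factor times the increment of the argument is Carath\'eodory's view of the derivative; see \citet{Kuhn}. From probability theory we use only Slutsky's lemma and the continuous mapping theorem, in the following form \citep[Theorems~2.3 and~2.7]{vdV}: if $X_N\Rightarrow X$, if $C_N\to c$ in probability for a constant $c$, and if $f$ is continuous at $(c,y)$ for all $y$, then $f(C_N,X_N)\Rightarrow f(c,X)$.

\begin{remark}[Notation]
  Vectors are columns, and $\langle u,v\rangle=u^\top v$. We write $E_K$ for the identity matrix, $e_1,\dots,e_K$ for the unit vectors and $\mathbf 1=e_1+\dots+e_K$. The simplex is $\mathbb S=\mathbb S_K=\{q\in[0,1]^K:\langle q,\mathbf 1\rangle=1\}$, and $\mathbb S^\circ$ consists of its points with positive coordinates. A dot in place of an index denotes the vector obtained by letting that index run. Weak convergence is denoted by $\Rightarrow$, and $\mathbb V$ denotes a covariance matrix.
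\end{remark}

\section{Model and main results}\label{S2}

There are $K\ge2$ populations and $M$ markers with $I$ alleles each. Allele $i$ at marker $m$ has frequency $p_{kim}$ in population $k$, so $p\in\mathbb S_I^{K\times M}$. The individual carries $x_{im}\in\{0,1,2\}$ copies of this allele, where $\sum_i x_{im}=2$. The genotype $x$ is fixed throughout.

\begin{definition}[Admixture model]
  Given $q\in\mathbb S$, the $n:=2M$ allele copies of the individual are drawn independently, and a copy at marker $m$ is of type $i$ with probability $\langle q,p_{\cdot im}\rangle$. List the observed copies as $(i_t,m_t)$, $t=1,\dots,n$, so that $(i,m)$ occurs $x_{im}$ times, and put $a_t:=p_{\cdot i_tm_t}\in[0,1]^K$. Up to a factor depending only on $x$, the likelihood is the polynomial
  \[
    F(p,q):=\prod_{t=1}^n\langle q,a_t\rangle .
  \]
  An \emph{ML-estimator based on $p$} is a maximizer of $F(p,\cdot)$ on $\mathbb S$. Equivalently, it maximizes the scaled log-likelihood $\ell(p,\cdot):=\frac1n\log F(p,\cdot)$.
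\end{definition}

\begin{assumption}\label{ass1}
  The ML-estimator $\hat q$ based on $p$ is unique and lies in $\mathbb S^\circ$.
\end{assumption}

\noindent
Uniqueness implies $F(p,\hat q)>0$, since otherwise $F(p,\cdot)$ would vanish identically.

\subsection{The score equation}

\begin{lemma}[ML-estimator]\label{l:1}
  Let $q$ be an ML-estimator based on $p$ with $F(p,q)>0$, and put
  \[
    b_t:=\frac{a_t}{\langle q,a_t\rangle},\qquad g:=\frac1n\sum_{t=1}^n b_t .
  \]
  \begin{enumerate}
  \item We have $g_k\le1$ for all $k$, with equality if $q_k>0$. So $g=\mathbf 1$ if $q\in\mathbb S^\circ$.
  \item Under Assumption~\ref{ass1}, the vectors $b_1,\dots,b_n$ span $\mathbb R^K$. So $\sum_t b_tb_t^\top$ is positive definite.
  \end{enumerate}
\end{lemma}

\begin{proof}
  1. Note that $\langle q,g\rangle=1$. The derivative of $\ell(p,\cdot)$ at $q$ in the direction $e_k-q$ is therefore $g_k-1$, and it cannot be positive. Since $\sum_k q_k(g_k-1)=0$, it vanishes whenever $q_k>0$.

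  2. If $s$ is orthogonal to all $b_t$, then $\langle s,\mathbf 1\rangle=\langle s,g\rangle=0$. For small $\varepsilon>0$, the point $q+\varepsilon s$ then lies in $\mathbb S$ and has the same likelihood as $q$. By uniqueness, $s=0$.
\end{proof}

\subsection{The central limit theorem}

We now replace $p$ by an estimate $P^N$. The standard example is the array of observed frequencies in a database with about $r_kN$ diploid individuals from population~$k$.

\begin{theorem}[Central limit theorem; \citealp{PR}]\label{T1}
  Let Assumption~\ref{ass1} hold and let $r\in\mathbb S^\circ$. Let $P^N$ be random elements of $\mathbb S_I^{K\times M}$ with
  \begin{equation}\label{eq:P}
    \sqrt{2N}\,(P^N-p)\Rightarrow\xi\qquad\text{as }N\to\infty,
  \end{equation}
  where the vectors $\xi_{k\cdot m}$ are independent, centered and normal, with
  \[
    \mathbb E[\xi_{kim}\xi_{kjm}]=r_k^{-1}p_{kim}(\delta_{ij}-p_{kjm}).
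  \]
  Let $\hat Q^N$ be any measurable choice of ML-estimator based on $P^N$. Then
  \begin{equation}\label{eq:clt}
    \sqrt{4NM}\,(\hat Q^N-\hat q)\Rightarrow Z\sim N(0,\Sigma_x\Gamma_x\Sigma_x),
  \end{equation}
  where, with terms having $x_{im}=0$ read as zero,
  \begin{align*}
    \Sigma_x^{-1}&:=\frac1{2M}\sum_{m=1}^M\sum_{i=1}^I x_{im}\frac{p_{\cdot im}\,p_{\cdot im}^\top}{\langle\hat q,p_{\cdot im}\rangle^2},
    \qquad
    \Delta_{im}:=x_{im}\Big(\frac{E_K}{\langle\hat q,p_{\cdot im}\rangle}-\frac{p_{\cdot im}\,\hat q^\top}{\langle\hat q,p_{\cdot im}\rangle^2}\Big),\\
    \Gamma_x&:=\frac1{2M}\sum_{m=1}^M\sum_{i,j=1}^I\Delta_{im}\,D_{ijm}\,\Delta_{jm}^\top,
    \qquad
    D_{ijm}:=\diag\Big(\frac{p_{kim}(\delta_{ij}-p_{kjm})}{r_k}\Big)_{k=1,\dots,K}.
  \end{align*}
\end{theorem}

\begin{remark}[The hypotheses]
  Assumption~\ref{ass1} is part of the statement in \citet{PR}. Their two further assumptions, on the support of $p$ and on identifiability, will not be used. Their convergence hypothesis is written for each pair $(k,m)$, with independent limits, and is understood jointly as in \eqref{eq:P}. Note that \eqref{eq:P} implies $P^N\to p$ in probability.
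\end{remark}

\begin{proof}[Proof of Theorem~\ref{T1}]
  Write $Q:=\hat Q^N$ and $A_t:=P^N_{\cdot i_tm_t}$, and put
  \[
    b_t:=\frac{a_t}{\langle\hat q,a_t\rangle},\qquad B_t:=\frac{A_t}{\langle Q,A_t\rangle}.
  \]
  Then $\Sigma_x^{-1}=\frac1n\sum_t b_tb_t^\top$, which is indeed invertible by Lemma~\ref{l:1}.

  \medskip\noindent\emph{Step 1: Consistency.}
  If $p^\nu\to p$ and $q^\nu$ maximizes $F(p^\nu,\cdot)$, then $F(p^\nu,q^\nu)\ge F(p^\nu,\hat q)$. So every accumulation point of $(q^\nu)$ maximizes $F(p,\cdot)$ and equals $\hat q$. As $\mathbb S$ is compact, $q^\nu\to\hat q$. Since $P^N\to p$ in probability, it follows that $Q\to\hat q$ in probability. Hence, with probability tending to one, $Q\in\mathbb S^\circ$ and $F(P^N,Q)>0$. We work on this event from now on.

  \medskip\noindent\emph{Step 2: An exact equation.}
  By Lemma~\ref{l:1}, applied to $p$ and to $P^N$,
  \[
    \sum_t b_t=n\mathbf 1=\sum_t B_t .
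  \]
  Subtract $\sum_t b_t\langle\hat q,B_t\rangle$ from both sides. Since $\langle Q,B_t\rangle=1$ and $(E_K-b_t\hat q^\top)a_t=0$, the terms on the left and on the right become
  \begin{equation}\label{eq:terms}
    \begin{aligned}
      b_t-b_t\langle\hat q,B_t\rangle&=b_tB_t^\top(Q-\hat q),\\
      B_t-b_t\langle\hat q,B_t\rangle&=(E_K-b_t\hat q^\top)\frac{A_t-a_t}{\langle Q,A_t\rangle}.
    \end{aligned}
  \end{equation}
  Therefore,
  \begin{equation}\label{eq:key}
    \underbrace{\Big(\frac1n\sum_t b_tB_t^\top\Big)}_{=:H_N}(Q-\hat q)
    =\underbrace{\frac1n\sum_t\frac{E_K-b_t\hat q^\top}{\langle Q,A_t\rangle}\,(A_t-a_t)}_{=:Y_N}.
  \end{equation}

  \medskip\noindent\emph{Step 3: The limit.}
  By Step~1, $\langle Q,A_t\rangle\to\langle\hat q,a_t\rangle>0$ and $H_N\to\Sigma_x^{-1}$ in probability. So \eqref{eq:P}, \eqref{eq:key} and Slutsky's lemma give
  \[
    \sqrt{2N}\,Y_N\Rightarrow Y:=\frac1{2M}\sum_{m,i}\Delta_{im}\,\xi_{\cdot im},
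    \qquad
    \sqrt{2N}\,(Q-\hat q)\Rightarrow\Sigma_xY .
  \]
  The vector $Y$ is centered and normal. Since $\mathbb E[\xi_{\cdot im}\xi_{\cdot jm'}^\top]=\delta_{mm'}D_{ijm}$, we have $\mathbb V[Y]=\Gamma_x/(2M)$. Multiplying by $\sqrt{2M}$ yields \eqref{eq:clt}.
\end{proof}

\begin{remark}[The bi-allelic case]\label{rem:bi}
  For $I=2$, write $p_{km}:=p_{k1m}$. Here $D_{11m}=D_{22m}=-D_{12m}=-D_{21m}$, so that
  \[
    \Gamma_x=\frac1{2M}\sum_{m=1}^M(\Delta_{1m}-\Delta_{2m})\,
    \diag\Big(\frac{p_{km}(1-p_{km})}{r_k}\Big)_{k}\,(\Delta_{1m}-\Delta_{2m})^\top .
  \]
  Remark~2.11 of \citet{PR} has the prefactor $1/(4M^2)$ instead. This gives $\mathbb V[Y]$ and belongs to the scaling $\sqrt{2N}$.
\end{remark}

\section{Applications}\label{S3}

\subsection{Vanishing ancestry proportions}

\citet{PR} single out $\hat q\in\mathbb S^\circ$ as their most restrictive hypothesis. The computation \eqref{eq:terms} does not use it, and leads to the limit law on the boundary as well. The limit is a normal vector projected onto a cone. This is the form to be expected from the general theory of constrained estimators \citep{Shapiro}, and \citet{Heinzel} obtains a limit of this form for $M\to\infty$.

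\begin{assumption}\label{ass2}
  The vectors $a_1,\dots,a_n$ are non-zero and span $\mathbb R^K$.
\end{assumption}

\noindent
Under this assumption, $F(p,\cdot)>0$ on $\mathbb S^\circ$, and $\ell(p,\cdot)$ is strictly concave where it is finite. So there is a unique ML-estimator $\hat q\in\mathbb S$, and the matrices in Theorem~\ref{T1} are well defined. With $g$ as in Lemma~\ref{l:1}, let
\[
  \mathcal C:=\{h\in\mathbb R^K:\ h_k\ge0\text{ if }\hat q_k=0,\ \ h_k=0\text{ if }g_k<1\},
\]
and let $\pi$ be the nearest-point projection onto this closed convex cone for the scalar product $\langle\Sigma_x^{-1}u,v\rangle$.

\begin{theorem}[The limit on the boundary]\label{T2}
  In Theorem~\ref{T1}, replace Assumption~\ref{ass1} by Assumption~\ref{ass2}. Then $\sqrt{4NM}\,(\hat Q^N-\hat q)\Rightarrow\pi(Z)$, where $Z\sim N(0,\Sigma_x\Gamma_x\Sigma_x)$.
\end{theorem}

\begin{proof}
  We keep the notation of the previous proof. The convergence of $Q$, $H_N$ and $\sqrt{2N}\,Y_N$ shown there did not use $\hat q\in\mathbb S^\circ$. Put $G:=\frac1n\sum_tB_t$, so that $G\to g$ in probability. By \eqref{eq:terms},
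  \[
    H_N(Q-\hat q)-Y_N=g-G .
  \]
  With probability tending to one, $Q_k>0$ whenever $\hat q_k>0$, and $G_k<1$ whenever $g_k<1$. On this event, Lemma~\ref{l:1} leaves three cases for each $k$:
  \begin{itemize}
  \item if $\hat q_k>0$, then $G_k=g_k=1$;
  \item if $g_k<1$, then $Q_k=\hat q_k=0$;
  \item if $\hat q_k=0$ and $g_k=1$, then $g_k-G_k\ge0$ and $(g_k-G_k)Q_k=0$.
  \end{itemize}
  Thus $Q-\hat q\in\mathcal C$, and $\langle g-G,h\rangle\ge0=\langle g-G,Q-\hat q\rangle$ for all $h\in\mathcal C$. In terms of $U_N:=\sqrt{4NM}\,(Q-\hat q)\in\mathcal C$ and $V_N:=\sqrt{4NM}\,Y_N$, this gives
  \begin{equation}\label{eq:vi}
    \langle H_NU_N-V_N,\,h-U_N\rangle\ge0\qquad\text{for all }h\in\mathcal C .
  \end{equation}
  For $h=0$ we get $\langle H_NU_N,U_N\rangle\le\langle V_N,U_N\rangle$. Since $H_N$ has a positive definite limit and $V_N\Rightarrow N(0,\Gamma_x)$, the sequence $(U_N)$ is bounded in probability. Hence
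  \[
    Z_N:=\Sigma_x\big(V_N+(\Sigma_x^{-1}-H_N)U_N\big)\Rightarrow Z .
  \]
  Now \eqref{eq:vi} reads $\langle\Sigma_x^{-1}(U_N-Z_N),h-U_N\rangle\ge0$ for all $h\in\mathcal C$, which means that $U_N=\pi(Z_N)$. As $\pi$ is continuous, the claim follows.
\end{proof}

\subsection{An example with one marker}

Both limits can be seen explicitly for a heterozygous individual at a single bi-allelic marker. Let $K=2$ and $r=(\frac12,\frac12)^\top$, and let $p_1>p_2$ be the frequencies of the first allele, with estimates $P_1,P_2$. The likelihood is $u(1-u)$ with $u=q_1P_1+q_2P_2$. So for $P_1>P_2$,
\[
  \hat Q^N_2=\frac{P_1-\frac12}{P_1-P_2},\qquad\text{truncated to }[0,1].
\]

For $(p_1,p_2)=(\frac34,\frac14)$, we have $\hat q=(\frac12,\frac12)^\top$, and this formula gives $\sqrt{4N}\,(\hat Q_2^N-\frac12)\Rightarrow N(0,\frac32)$. With $v=(1,-1)^\top$, one finds $\Sigma_xv=2v$ and, by Remark~\ref{rem:bi}, $\Gamma_x=\frac38vv^\top$. So $\Sigma_x\Gamma_x\Sigma_x=\frac32vv^\top$, in agreement with Theorem~\ref{T1}.

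For $(p_1,p_2)=(\frac12,\frac14)$, we have $\hat q=e_1$ and $g=\mathbf 1$. Now $\sqrt{4N}\,\hat Q^N_2\Rightarrow4\max(\zeta,0)$ for a standard normal $\zeta$, so the limit in Theorem~\ref{T2} need not be normal.

\section{Discussion}

The known proofs of Theorem~\ref{T1} share with ours the score equation, the invertibility of one $K\times K$ matrix, and the covariance of a linear form in $\xi$. They differ in how the error is linearized. The Taylor argument of \citet{PR} needs consistency, two expansions and control of their remainders. The route of \citet{BG} needs the implicit function theorem, the derivatives of the score in $p$ and in $q$, an argument that the local solution is the ML-estimator, and the delta method. In our proof, the linearization consists of a compactness argument and the two lines \eqref{eq:terms}, and the score is never differentiated.

This is possible because each factor of the likelihood is linear in $q$ and in $p$, so the argument is specific to mixture weights. Within that setting it is flexible. Any ploidy and any numbers of alleles lead to the same equation \eqref{eq:key}. The law of $\xi$ enters only in the computation of the law of $Y$, so dependence between markers in the database changes the limit only through $Y$. As in \citet{PR}, the genotype and the number of markers are fixed, and we make no claim about a joint limit in $M$ and $N$.

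\end{document}
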